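# Unsourced Random Access with Coded Compressed Sensing: The Large-Section Limit of AMP with Tree-Like Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded compressed sensing with approximate message passing (CCS-AMP), belief propagation on an outer tree code assists the inner decoder. This article determines how much a redesign of that code can add when sections are large. There are $K=\lfloor m^\alpha\rfloor$ users and sections of size $m\to\infty$. The code graph is arbitrary but fixed, its generator matrices are random, section powers lie within a ratio $\Gamma$, and every check involves at least three sections. Performance is measured by state evolution. The denoiser may be any estimator that reads a cycle-free part of the graph carrying no hidden constraints. For $\alpha<1/2$, we find the largest sum rate in closed form. We also find it when a vanishing share of seed sections is exempt from the power and degree restrictions. Seeds restore capacity for a single user, but for every $\alpha\in(0,1/2)$ the sum rate stays bounded as the signal-to-noise ratio grows. Triadic codes with FFT-based denoising approach both limits.

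**Index Terms.** Unsourced random access, coded compressed sensing, approximate message passing, belief propagation, converse bounds.

## I. Introduction and Background

In unsourced random access, active devices share one codebook and the receiver returns an unordered list of messages [2]. Coded compressed sensing divides each message into sections and binds them with an outer tree code [3]. Fengler, Jung, and Caire [4] recover the sections with approximate message passing (AMP) and a separable denoiser. With flat power, large sections, and total signal-to-noise ratio (SNR) $P$, their decoder stops at $P/(2(1+P))$ nats per channel use. This is below 0.722 bit, whereas the sum capacity is $\frac12\ln(1+P)$.

Amalladinne, Pradhan, Rush, Chamberland, and Narayanan [1] place belief propagation (BP) on the outer code inside the denoiser. A heuristic count suggests to them that a check becomes useful only once lists shrink to the square root of the section size, and they adopt triadic checks. They leave richer graphs, including hierarchical and cascaded ones, as a possible source of further gains.

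We determine the extent of those gains within the model of Section II: state evolution, a fixed graph with random generator matrices, $K=\lfloor m^\alpha\rfloor$ users with $m\to\infty$, and tree-like denoisers. The contributions are as follows.

1. For $\alpha<1/2$, we find the best sum rate over all graphs whose checks involve at least three sections and all power profiles of a given dynamic range. At flat power, it exceeds the rate of [4] by at most $\frac12\log_2(2-2\alpha)$ bit, a gain approached at high SNR.
2. We solve the same problem when a vanishing share of *seeds* may violate both restrictions. Seeds are what start the decoding wave in spatial coupling [5]. They yield capacity for one user, but leave a finite ceiling for every $\alpha\in(0,1/2)$.
3. We show that triadic codes approach both limits, with denoising and stitching costs nearly linear in $m$.
4. For $\alpha\ge1/2$, we prove that checks on three or more sections lower no denoising threshold. This turns the square-root heuristic of [1] into a theorem.

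The closest rate analysis is that of Liang, Liang, Ma, and Ping [6]. They use an area argument, based on the I-MMSE identity [7], to show that AMP approaches capacity if the outer code has a suitably matched transfer curve. We use that argument too. The new step is an inequality showing that, with many users and tree-like denoising, part of the curve can be matched only at a definite loss in rate. BP denoisers are also studied in [8], [9], for single-user and sourced systems. Our formula for thresholds is related to the densest-subgraph description of the MMSE of one planted subgraph by Lee, Pernice, Rajaraman, and Zadik [10]. Here polynomially many codewords are superimposed, and their unknown ordering causes the loss. We are not aware of an earlier determination of the best rate over the outer codes of [1].

### A. Organization

Section II gives the model and the main theorem. Section III computes denoising thresholds. Section IV proves the converse, and Section V constructs matching codes. Sections VI and VII discuss the result and conclude. The probabilistic estimates are in the appendices.

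## II. System Model and Main Result

Fix $\alpha\in[0,1)$, $P>0$, and $\Gamma\ge1$. The section size $m$ is a power of two, and $K=\lfloor m^\alpha\rfloor$ users send independent uniform messages. Asymptotic notation refers to $m\to\infty$. Rates are in nats unless stated otherwise.

### A. CCS-AMP Architecture

A *design* consists of the following data, none of which depends on $m$:

- a number of sections $L$ and parity fractions $\beta_\ell\in[0,1]$;
- a nonempty set of parents $\mathcal W_\ell\subseteq[\ell-1]$ for each $\ell\in\mathcal P=\{\ell:\beta_\ell>0\}$;
- power gains $\pi_\ell\ge1$ and a scale $c>0$.

Block $\mathbf v(\ell)$ has $\log_2m$ bits. Of these, $p_\ell=\lfloor\beta_\ell\log_2m\rfloor$ are parity bits and the rest are information bits. As in [1], the parity bits are

$$\mathbf p(\ell)\equiv\sum_{j\in\mathcal W_\ell}\big[\mathbf v(j)\mathbf G_{j,\ell}\big]\pmod{2^{p_\ell}},\tag{1}$$

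where each product is taken over $\mathbb F_2$ and then read as an integer. The matrices $\mathbf G_{j,\ell}$ are independent and uniform among those of full column rank. The receiver knows their collection $\mathbf G$, and expectations include the average over $\mathbf G$.

We name a check after its parity section $a\in\mathcal P$. It involves the sections $N(a)=\mathcal W_a\cup\{a\}$, and it is *triadic* if $|\mathcal W_a|=2$. For $U\subseteq[L]$, put

$$\mathcal P(U)=\{a\in\mathcal P:N(a)\subseteq U\},\qquad \delta(U)=|U|-\sum_{a\in\mathcal P(U)}\beta_a,\qquad \pi(U)=\sum_{\ell\in U}\pi_\ell .$$

There are $\Theta(m^{\delta(U)})$ assignments on $U$ that satisfy the checks in $\mathcal P(U)$. In particular, there are $M=\Theta(m^{\delta([L])})$ messages.

Let $\mathbf s(\ell,k)$ count the users whose $\ell$th block equals $k$. The received signal is $\mathbf y=\mathbf{ADs}+\mathbf z$, with an i.i.d. Gaussian sensing matrix and unit-variance noise. The diagonal matrix $\mathbf D$ scales section $\ell$ by $d_\ell=\sqrt{2c\pi_\ell\ln m}$. With $\Pi=\pi([L])$, total SNR $P$ corresponds to $n=2cK\Pi\ln m/P$ channel uses. The sum rate is

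$$S=\lim_{m\to\infty}\frac{K\ln(M/K)}{n}=\frac{P\,(\delta([L])-\alpha)}{2c\,\Pi}.\tag{2}$$

The division by $K$ discounts the order of the messages, which is not conveyed. Its effect vanishes for long payloads.

For denoisers $\boldsymbol\eta_t$, state evolution starts from $\tau_0^2=1+\mathbb E\|\mathbf{Ds}\|^2/n$ and reads

$$\mathbf r^{(t)}=\mathbf{Ds}+\tau_t\boldsymbol\zeta,\qquad \tau_{t+1}^2=1+\frac1n\,\mathbb E\big\|\mathbf D\big(\boldsymbol\eta_t(\mathbf r^{(t)})-\mathbf s\big)\big\|^2,\tag{3}$$

where $\boldsymbol\zeta$ is standard Gaussian. We call $x_t=c/\tau_t^2$ the *level*. At level $x$, section $\ell$ is observed with SNR $2\pi_\ell x\ln m$.

All our results concern (3), which has the following operational meaning. Send many independent frames, each with its own messages and $\mathbf G$, through one proportionally larger Gaussian matrix, and denoise frame by frame. For Lipschitz denoisers and fixed $m$ and $t$, averages of pseudo-Lipschitz functions of the AMP iterates converge in probability to their values under (3) as the number of frames grows [11, Thm. 1]. The limit hypotheses of that theorem hold by the law of large numbers. As in [4], the section size is sent to infinity afterwards.

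### B. Tree-Like Denoisers

**Definition 1.** A set $T\subseteq[L]$ is a *window* if

1. the factor graph formed by $T$ and $\mathcal P(T)$ has no cycle, and
2. $\delta(V)\ge\delta(T)$ for all $V\supseteq T$.

A denoiser is *tree-like* if its output in each section $\ell$ is a function of $\mathbf G$ and of the current observation on some window containing $\ell$.

The second condition says that the rest of the code puts no hidden constraint on $T$. It is the self-sufficiency condition of Hrushovski [12]. It holds for singletons, because the first section of a set contributes $1$ to $\delta$. It also holds whenever $T$ contains the parents of all its members, because each added section then brings at most one check.

The separable denoiser of [4] is therefore tree-like. So is the dynamic denoiser on the codes of [1], whose parents are all information sections, as long as the checks it reaches form no cycle. The definition also admits the posterior mean given an entire window.

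### C. Main Result

**Definition 2.** A design is *reliable* if there are tree-like denoisers, an iteration count $t$, and a decoder mapping $(\mathbf G,\mathbf r^{(t)})$ to at most $K$ messages, such that the per-user error probability tends to zero. All three may depend on $m$, and their complexity is unrestricted.

A section is a *seed* if $\pi_\ell>\Gamma$ or if it has exactly one parent. The *overhead* of a design charges the seeds for their power and their raw bits:

$$\varepsilon=\frac Kn\sum_{\text{seeds}}\Big(\frac{d_\ell^2}{2}+\ln m\Big)=\frac{P}{2c\,\Pi}\sum_{\text{seeds}}(c\pi_\ell+1).$$

Let $C_0$ be the supremum of $S$ over reliable designs without seeds. Let $C_1$ be the limit, as $\varepsilon\downarrow0$, of the supremum over reliable designs with overhead at most $\varepsilon$.

**Theorem 3.** *Let $0\le\alpha<1/2$ and $\Lambda=2(1-\alpha)\Gamma$. If $1+P\le\Lambda$, then $C_0=C_1=\frac12\ln(1+P)$. Otherwise, with $\xi=1-\Lambda/(1+P)$,*

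$$C_0=\frac12\ln\Lambda+\frac{\xi}{2},\qquad C_1=\frac12\ln\Lambda-\frac{\ln\big(1-(1-2\alpha)\xi\big)}{2(1-2\alpha)} .$$

*Both values are approached by designs in which every check is triadic. For each such design, the denoisers are Lipschitz, and denoising and stitching take $m\operatorname{polylog}m$ operations per frame on average.*

## III. Tree Code Thresholds

### A. The Threshold of a Section

Define

$$g_a=(\beta_a-\alpha|\mathcal W_a|)^+,\qquad h(U)=(1-\alpha)|U|-\sum_{a\in\mathcal P(U)}g_a,\qquad f_x(U)=h(U)-x\,\pi(U).$$

Inside a window, $h(U)$ plays the role of the entropy of the unordered lists on $U$, in units of $K\ln m$. One list contributes $1-\alpha$. A check removes $\beta_a$, less the entropy $\alpha|\mathcal W_a|$ of matching its lists to one another.

The functions $\delta$, $h$, and $f_x$ are submodular, because $\mathbf 1\{N(a)\subseteq U\}$ is supermodular in $U$. We need a standard property of such families [13].

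**Lemma 4.** *Let $x<x'$. If $U$ minimizes $f_x$ and $U'$ minimizes $f_{x'}$ over the subsets of $T$, then $U\subseteq U'$.*

*Proof.* Submodularity and the two minimality properties give

$$0\le f_{x'}(U\cup U')-f_{x'}(U')\le f_{x'}(U)-f_{x'}(U\cap U')\le-(x'-x)\,\pi(U\setminus U').\qquad\blacksquare$$

For a window $T\ni\ell$, let $\theta_\ell(T)$ be the least $x\ge0$ at which some minimizer of $f_x$ over the subsets of $T$ contains $\ell$. It exists and is at most $(1-\alpha)/\pi_\ell$, since at that level adding $\ell$ never increases $f_x$. Put $\theta_\ell=\min_T\theta_\ell(T)$.

**Proposition 5.** *We have $\mathbb E\|\mathbf s(\ell)\|^2=K(1+o(1))$. At level $x>0$, the minimum mean square error (MMSE) of $\mathbf s(\ell)$, given $\mathbf G$ and the observation on a window $T\ni\ell$, is $K(1+o(1))$ if $x<\theta_\ell(T)$ and $o(K)$ if $x>\theta_\ell(T)$.*

*Proof.* See Appendix A. ∎

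**Corollary 6.** *Consider a design without seeds. If $\alpha\ge1/2$, then $\theta_\ell=(1-\alpha)/\pi_\ell$, which is the threshold of the window $\{\ell\}$. If $\alpha<1/2$, then $\theta_\ell\ge1/(2\Gamma)$.*

*Proof.* In the first case every $g_a$ is zero. In the second, $g_a\le1-2\alpha$, and a subset $U$ of a window contains at most $|U|/2$ checks. Hence $h(U)\ge|U|/2$. For $x<1/(2\Gamma)$, the empty set is then the only minimizer. ∎

**Example 7.** The sixteen-section code of [1] is a ring of eight triadic checks with $\beta_a=1$. Take flat power and $\alpha<1/2$. A path of $q$ checks has $2q+1$ sections and $h=q+1-\alpha$. The ratio $h/(2q+1)$ decreases in $q$, and a window contains at most seven checks. Thus every section has $\theta_\ell=(8-\alpha)/15$. By Corollary 6, no seedless redesign at flat power goes below $1/2$.

### B. The Cost of Low Thresholds

Seeds allow thresholds below $1/(2\Gamma)$. The next lemma limits the information that such sections can carry. It applies to the whole graph, which may have many cycles, even though each threshold comes from its own window.

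**Lemma 8.** *Let $\alpha<1/2$, $x\ge0$, and $U=\{\ell:\theta_\ell\le x\}$. If $U$ contains $\nu$ seeds, then*

$$(1-2\alpha)\,\delta(U)\le\sum_{\ell\in U}(\pi_\ell\theta_\ell-\alpha)+\nu .$$

*Proof.* For each $\ell\in U$, choose a window attaining $\theta_\ell$ and, within it, a minimizer $B_\ell\ni\ell$ of $f_{\theta_\ell}$. The same window shows that $\theta_j\le\theta_\ell$ for all $j\in B_\ell$. Hence the sets $B_\ell$ have union $U$. For every $V\subseteq[L]$,

$$f_{\theta_\ell}(V\cup B_\ell)-f_{\theta_\ell}(V)\le f_{\theta_\ell}(B_\ell)-f_{\theta_\ell}(V\cap B_\ell)\le0 .$$

Starting from the empty set, add the sets $B_\ell$ in order of nondecreasing $\theta_\ell$. When $B_\ell$ is added, all sections of smaller threshold are already present. Each new section $j$ therefore has $\theta_j=\theta_\ell$, and $h$ grows by at most the sum of $\pi_j\theta_j$ over the new sections. Consequently,

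$$h(U)\le\sum_{\ell\in U}\pi_\ell\theta_\ell .$$

A check with at least two parents has $g_a\le(\beta_a-2\alpha)^+\le(1-2\alpha)\beta_a$. Any other check belongs to a seed and has $g_a\le1$. It follows that $h(U)\ge\alpha|U|+(1-2\alpha)\delta(U)-\nu$. Combining the two bounds proves the lemma. ∎

## IV. Inner Code and State Evolution

From here on, $\alpha<1/2$. The quantity that governs both directions of Theorem 3 is the information, per unit of power gain, carried by sections that are recovered at level $x$:

$$\rho(x)=\begin{cases}\dfrac{(x-\alpha/\Gamma)^+}{1-2\alpha},&0\le x\le\frac1{2\Gamma},\\[2mm] x,&\frac1{2\Gamma}\le x\le1-\alpha,\\ 1-\alpha,&x\ge1-\alpha.\end{cases}$$

This function is continuous and nondecreasing. The ratio $e(x)=\rho(x)/x$ is nondecreasing on the first interval, equals one on the second, and decreases on the third. Put

$$\Phi(z)=\frac12\int_z^{(1+P)z}\frac{\rho(x)}{x^2}\,dx .$$

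For a given design, let

$$u(x)=\frac{\pi(\{\ell:\theta_\ell>x\})}{\Pi},\qquad \mathcal X=\{x>0:x(1+Pu(x))>c\},\qquad \bar x=\inf\mathcal X .$$

Note that $c/(1+P)\le\bar x\le c$.

**Lemma 9.** *Fix $x'\in\mathcal X$. For all large $m$, every sequence of tree-like denoisers has $x_t\le x'$ for all $t$.*

*Proof.* We have $\tau_0^2=1+P+o(1)>c/x'$. Suppose $x_t\le x'$. The MMSE is nonincreasing in the level, so by Proposition 5 every section with $\theta_\ell>x'$ has error at least $K(1-o(1))$. Hence $\tau_{t+1}^2\ge1+Pu(x')-o(1)>c/x'$. There are finitely many windows, so the $o(1)$ term depends neither on $t$ nor on the denoiser. ∎

**Proposition 10.** *Every reliable design with overhead $\varepsilon$ satisfies $S\le\Phi(z)+\varepsilon/(1-2\alpha)$ for some $z>0$. Without seeds, one can take $z\ge1/(2\Gamma)$.*

*Proof.* Fix $x'\in\mathcal X$. Let $I$ be the mutual information, given $\mathbf G$, between the messages and an observation at level $x'$. By Lemma 9, the decoder sees a degraded version of this observation. Independence of the messages and Fano's inequality for lists give

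$$I\ge K\big[(1-o(1))\ln(M/K)-\ln2\big].$$

Let $U=\{\ell:\theta_\ell\le\min(\bar x,1/(2\Gamma))\}$, and reveal every user's blocks on $U$. Their entropy is at most $K(\delta(U)\ln m+O(1))$. By the I-MMSE identity [7], the remaining information equals

$$\ln m\sum_{\ell\notin U}\pi_\ell\int_0^{x'}\operatorname{mmse}_\ell(x)\,dx ,$$

where $\operatorname{mmse}_\ell(x)$ is conditioned on $\mathbf G$, the revealed blocks, and the entire observation at level $x$. This MMSE is at most $K(1+o(1))$, and it is $o(K)$ for $x>\theta_\ell$ by Proposition 5. Let $m\to\infty$ and then $x'\to\bar x$. With $y_\ell=\min(\theta_\ell,\bar x)$, we obtain

$$\delta([L])-\alpha\le\delta(U)+\sum_{\ell\notin U}\pi_\ell y_\ell .\tag{4}$$

A section of $U$ that is not a seed has $\pi_\ell\theta_\ell-\alpha\le(1-2\alpha)\pi_\ell\rho(y_\ell)$, because $\pi_\ell\le\Gamma$. A seed in $U$ has $\theta_\ell\le c$. Lemma 8 therefore gives

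$$\delta(U)\le\sum_{\ell\in U}\pi_\ell\rho(y_\ell)+\frac1{1-2\alpha}\sum_{\text{seeds}}(c\pi_\ell+1).\tag{5}$$

Set $\lambda=\max\{1,1/(2\Gamma\bar x)\}$. For $\ell\in U$ we have $\lambda y_\ell\le1/(2\Gamma)$, so $\rho(y_\ell)\le\rho(\lambda y_\ell)/\lambda$. For $\ell\notin U$ we have $1/(2\Gamma)\le\lambda y_\ell\le1-\alpha$, so $y_\ell=\rho(\lambda y_\ell)/\lambda$. By (2), (4), and (5),

$$S-\frac{\varepsilon}{1-2\alpha}\le\frac{P}{2\lambda c\,\Pi}\sum_\ell\pi_\ell\rho(\lambda y_\ell)=\frac{P}{2\lambda c}\int_0^{\lambda\bar x}u(x/\lambda)\,\rho'(x)\,dx .$$

For $x<\lambda\bar x$, the definition of $\bar x$ gives $u(x/\lambda)\le\min\{1,(\lambda c/x-1)/P\}$. Put $z=\lambda c/(1+P)$ and extend the integral to $\lambda c$. The right side is then at most

$$\frac{P}{2\lambda c}\Big[\rho(z)+\int_z^{\lambda c}\frac{\lambda c/x-1}{P}\,\rho'(x)\,dx\Big]=\Phi(z),$$

by integration by parts.

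Finally, suppose there are no seeds. If $c/(1+P)\ge1/(2\Gamma)$, then $z\ge1/(2\Gamma)$. Otherwise Corollary 6 gives $\bar x=c/(1+P)$, and so $z=1/(2\Gamma)$. ∎

## V. Optimal Tree Code Structures

Our designs consist of a small *hub* and many short accumulator chains attached to it. The chains are tuned to become recoverable one class after another. This imitates the effect of power allocation in sparse regression codes [14].

### A. Chains and Hubs

A $(q,q',\beta)$-*chain*, with $1\le q'\le q$, has parity sections $a_1,\dots,a_q$ of parity fraction $\beta$. The parents of $a_i$ are $a_{i-1}$ and $b_i$, where $a_0$ is the first hub section. Section $b_i$ is a new information section if $\lceil iq'/q\rceil>\lceil(i-1)q'/q\rceil$, and a hub section otherwise. The hub sections used by one chain are distinct.

The $q+q'$ new sections have a common gain $\pi$, and they add $q+q'-q\beta$ to $\delta([L])$. The *critical level* of the chain is $y/\pi$, where

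$$y=1-\alpha-(\beta-2\alpha)\frac{q}{q+q'} .$$

We use two families.

- For $\beta=1$, the values of $y$ are dense in $(\alpha,1/2]$. The chain adds $(y-\alpha)/(1-2\alpha)$ per new section.
- For $q=q'=1$ and $2\alpha<\beta\le1$, the values $y=1-\beta/2$ fill $[1/2,1-\alpha)$. The chain adds $y$ per new section.

Given $x>\alpha/\Gamma$, take $\pi=\min\{\Gamma,\max\{1,(1-\alpha)/x\}\}$ and $y$ slightly below $\min\{\pi x,1-\alpha\}$. The critical level is then below $x$, and the information added per unit of gain is arbitrarily close to $\rho(x)$. If $x>1/(2\Gamma)$, the second family suffices.

There are two kinds of hub. A *seeded hub* consists of information sections of a large gain $\pi_H$, each used by some chain. Its critical level is $(1-\alpha)/\pi_H$. A *seedless hub* is a $(q,q,1)$-chain that starts from an information section $a_0$ of its own, with all gains equal to $\Gamma$. Its critical level is $(q+1-\alpha)/(\Gamma(2q+1))$, which decreases to $1/(2\Gamma)$. Only chains of the second family are attached to a seedless hub.

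With a seeded hub, each hub section is its own window. The window of a chain consists of its new sections and the hub sections it uses. With a seedless hub, the hub is one window, and the window of a chain is its union with the hub. All these sets are connected, cycle-free, and closed under taking parents. Each contains at most one check with $\beta_a<1$.

**Lemma 11.** *Let $T$ be one of these windows. If $x$ exceeds the critical levels of the hub and of the attached chain, if any, then $T$ is the only minimizer of $f_x$ over its subsets.*

*Proof.* Let $W$ be a nonempty set of new sections of a chain, and let $\partial W$ be the set of checks of that chain that meet $W$. We claim that

$$|W|\le(1+q'/q)\,|\partial W|.\tag{6}$$

Split $\partial W$ into maximal runs of consecutive checks, and consider a run $[i,j]$ of length $k=j-i+1$. If $j<q$, it meets at most $k-1$ parity sections of $W$ and at most $\lceil jq'/q\rceil-\lceil(i-1)q'/q\rceil\le kq'/q+1$ information sections of $W$. If $j=q$, the two bounds are $k$ and $kq'/q$. Summing over runs gives (6). Hence

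$$f_x(T)-f_x(T\setminus W)=(1-\alpha-\pi x)|W|-(\beta-2\alpha)|\partial W|\le(y-\pi x)|W|<0 .\tag{7}$$

For a set $W$ in a seedless hub, a run of $k<q$ checks meets at most $2k$ sections of $W$, and the full run meets at most $2q+1$. Thus $|W|\le(2+1/q)|\partial W|$. The calculation in (7) shows that the hub has smaller $f_x$ than each of its proper subsets. In a seeded hub, adding any hub section strictly lowers $f_x$.

Now take $U\subsetneq T$. By submodularity, adding the missing hub sections of $T$, if any, strictly lowers $f_x$. By (7), so does adding the remaining sections, if any. ∎

### B. Denoising and Stitching

For an observation $\mathbf r=\mathbf{Ds}+\tau\boldsymbol\zeta$, define local weights and lists by

$$\boldsymbol\lambda_j(k)=\min\Big\{1,\Big(\frac{\mathbf r(j,k)-d_j}{\tau}+(\ln m)^{1/4}\Big)^{+}\Big\},\qquad \mathcal L_j=\{k:\boldsymbol\lambda_j(k)>0\}.\tag{8}$$

For a section $\ell$ with window $T$, the denoiser is

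$$\hat{\mathbf s}(\ell,k)=\min\Big\{1,\sum_{\mathbf k:\,k_\ell=k}\ \prod_{j\in T}\boldsymbol\lambda_j(k_j)\Big\},\tag{9}$$

where $\mathbf k$ ranges over the solutions of the checks in $\mathcal P(T)$. Since $T$ is a tree, unnormalized BP computes the sum exactly. Each check update is a circular convolution, which the FFT evaluates as in [1]. For fixed $m$, the map (9) is Lipschitz.

**Lemma 12.** *If the level converges to a value $x$ that satisfies the hypothesis of Lemma 11, then (9) has mean square error $o(K)$.*

**Lemma 13.** *For a design built from a hub and chains, suppose the level converges to a value above $1-\alpha$. Then the lists (8) can be stitched with vanishing per-user error, using $O(K^2)$ table look-ups on average.*

Both lemmas are proved in Appendix B.

**Proposition 14.** *Let $z>\max\{\alpha/\Gamma,(1-\alpha)/(1+P)\}$. There are reliable triadic designs with rate arbitrarily close to $\Phi(z)$ and arbitrarily small overhead. If $z>1/(2\Gamma)$, they need no seeds.*

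*Proof.* Set $c=(1+P)z$. Fix an integer $J$, and let $z_i=c/(1+P(1-i/J))$ for $0\le i<J$. For each $i$, choose a chain type whose critical level is below $z_i$ and whose information per unit of gain is within $1/J$ of $\rho(z_i)$. Choose a hub with critical level below $z_0=z$. If $z>1/(2\Gamma)$, use a seedless hub and the second family of chains.

Let class $i$ contain as many copies of the $i$th chain as fit within a total gain $R$. As $R\to\infty$, the share of $\Pi$ held by each class tends to $1/J$, and the overhead tends to zero.

At iteration $t<J$, apply (9) to the hub and to classes $0,\dots,t$, and output zero elsewhere. Let $u_0=1$, and for $t\ge1$ let $u_t$ be the share of $\Pi$ held by classes $t,\dots,J-1$. For large $R$ and each $t<J$, the number $c/(1+Pu_t)$ is close to $z_t$. It therefore exceeds all critical levels in use at iteration $t$. Lemma 12 and induction give $x_t\to c/(1+Pu_t)$ for $t\le J$. In particular $x_J\to c>1-\alpha$, and Lemma 13 shows that the design is reliable.

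As $R\to\infty$ and then $J\to\infty$, the rate (2) tends to

$$\frac P{2c}\int_0^1\rho\Big(\frac{c}{1+Pu}\Big)du=\Phi(z).\qquad\blacksquare$$

### C. Proof of Theorem 3

Since $e\le1$, we always have $\Phi\le\frac12\ln(1+P)$. If $1+P\le\Lambda$, equality holds at $z=(1-\alpha)/(1+P)\ge1/(2\Gamma)$.

Suppose $1+P>\Lambda$. We have $2z\Phi'(z)=e((1+P)z)-e(z)$. This is nonnegative for $z\le(1-\alpha)/(1+P)$, nonpositive for $z\ge1/(2\Gamma)$, and decreasing in between. It vanishes at

$$z^*=\frac\alpha\Gamma+\frac{(1-2\alpha)(1-\alpha)}{1+P}=\frac{1-(1-2\alpha)\xi}{2\Gamma}.$$

Thus $z^*$ maximizes $\Phi$, while $1/(2\Gamma)$ maximizes it over $z\ge1/(2\Gamma)$. For $z^*\le z\le1/(2\Gamma)$, integration gives

$$2\Phi(z)=\ln\Lambda-\frac{\ln(2\Gamma z)}{1-2\alpha}+e(z)-e((1+P)z).$$

The two endpoints give the stated values of $C_1$ and $C_0$.

In all cases, Proposition 10 supplies the upper bound. Proposition 14 supplies the lower bound as $z$ decreases to the relevant maximizer. The complexity claim follows from the FFT evaluation of (9), Lemma 13, and $K^2\le m$. ∎

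## VI. Numerical Values and Discussion

For $1+P>\Lambda$, the two limits and the sum capacity belong to one family,

$$\frac12\ln\Lambda-\frac{\ln(1-\kappa\xi)}{2\kappa},$$

which is strictly increasing in $\kappa$. The limit $\kappa\to0$ gives $C_0$, the value $\kappa=1-2\alpha$ gives $C_1$, and $\kappa=1$ gives $\frac12\ln(1+P)$. In this range of $P$, seeds close the gap to capacity only when $\alpha=0$.

**Table I.** Sum-rate limits in bits per real channel use, at flat power and $P\to\infty$.

| $\alpha$ | Separable denoiser [4] | $C_0$ | $C_1$ |
|---|---|---|---|
| $0$ | 0.721 | 1.221 | $\infty$ |
| $0.1$ | 0.721 | 1.145 | 1.875 |
| $0.25$ | 0.721 | 1.014 | 1.292 |
| $0.4$ | 0.721 | 0.853 | 0.936 |
| $\to1/2$ | 0.721 | 0.721 | 0.721 |

The ceiling on $C_1$ has a simple cause. With one user, a recovered section is a known symbol, and it effectively lowers the degree of its checks. With $K$ users, a recovered section is still a list of $K$ candidates. Every check that uses it loses $\alpha\ln m$ nats, and Lemma 8 shows that no choice of graph and windows avoids this loss.

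These limits are not bounds at a given $m$. The simulations in [1], at $m=2^{16}$, reach about one bit per channel use even with the separable denoiser, so finite-size corrections are substantial there. Our achievability result uses (9), and we do not claim it for the dynamic denoiser of [1].

## VII. Conclusion

For large sections, $\alpha<1/2$, and tree-like denoising, the best sum rate of CCS-AMP under state evolution has a closed form, with or without seeds. Triadic checks suffice to approach it. For $\alpha>0$ and a fixed power range, no outer code in the model keeps pace with the sum capacity as the SNR grows.

Further gains must come from outside the model. Candidates include a wider power range, a non-vanishing share of degree-two checks, coupled sensing matrices, graphs that grow with $m$, and denoisers that process cycles or retain memory across iterations.

## Appendix A: Information Carried by a Window

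Here $\alpha\in[0,1)$. Fix a window $T$, and observe each $j\in T$ with SNR $2x_j\ln m$, where $x_j>0$. Level $x$ corresponds to $x_j=\pi_jx$. For $U\subseteq T$, put

$$F(U)=h(U)+\sum_{j\in T\setminus U}x_j .$$

For $E\subseteq\mathcal P(U)$, the forest formed by $U$ and $E$ has $|U|-\sum_{a\in E}|\mathcal W_a|$ components. Therefore

$$h(U)=\min_{E\subseteq\mathcal P(U)}\ \sum_{\text{components }Q}\Big(|Q|-\sum_{a\in E\cap Q}\beta_a-\alpha\Big).\tag{10}$$

Every summand is at least $1-\alpha$. Taking $E=\mathcal P(U)$, we get $0<h(U)\le\delta(U)-\alpha$ for nonempty $U$. Being nonnegative and submodular, $h$ is subadditive on the subsets of $T$.

**Lemma 15.** *For $V\subseteq T$, the codewords of two independent messages agree, within $T$, exactly on $V$ with probability $O(m^{-\delta(V)})$.*

*Proof.* A matrix of i.i.d. fair bits with at least as many rows as columns has full column rank with probability above $1/4$. At the cost of a constant factor, we may thus take the matrices to have i.i.d. entries. Then, for distinct blocks $k,k'$, the difference $[k\mathbf G_{j,\ell}]-[k'\mathbf G_{j,\ell}]$ is uniform modulo $2^{p_\ell}$, as noted in [1]. Indeed, some row of the matrix enters only one of the two products.

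Expose the sections in order. Given the past, the codewords agree in section $\ell$ with probability at most $m^{\beta_\ell-1}$ if all its parents agree, and with probability $1/m$ otherwise. Hence their agreement set in $[L]$ equals $V'$ with probability at most $m^{-\delta(V')}$. Finally, by submodularity and Definition 1,

$$\delta(V')\ge\delta(V'\cap T)+\delta(V'\cup T)-\delta(T)\ge\delta(V'\cap T).$$

Summing over the sets $V'$ with $V'\cap T=V$ completes the proof. ∎

Taking $T=\{\ell\}$ gives $\mathbb E\|\mathbf s(\ell)\|^2=K+O(K^2/m)$.

Given $\mathbf G$, call an assignment $\mathbf k$ on $T$ *regular* if, for every $V\subseteq T$, a random codeword agrees with it exactly on $V$ with probability at most $m^{-\delta(V)}\ln m$. Call it *listed* if $k_j\in\mathcal L_j$ for all $j\in T$. Let $U(\mathbf k)=\{j\in T:\mathbf s(j,k_j)\ge1\}$.

By (8), a transmitted entry has weight one with probability $1-o(1)$. Given $\mathbf G$ and the messages, the other entries of section $j$ enter $\mathcal L_j$ independently, each with probability at most $m^{-x_j+o(1)}$. Both statements remain true if the levels merely converge to $x_j$.

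**Lemma 16.** *Uniformly over $\mathbf G$, regular $\mathbf k$, and $U\subseteq T$,*

$$\Pr\big(\mathbf k\text{ is listed and }U(\mathbf k)=U\mid\mathbf G\big)\le m^{-F(U)+o(1)} .$$

*Proof.* If $U(\mathbf k)=U$, then at most $|T|$ distinct users have nonempty agreement sets $V_1,V_2,\dots$ with union $U$. The users are independent given $\mathbf G$. For each choice of these sets, a union bound over the users gives probability at most

$$\prod_iK\,m^{-\delta(V_i)}\ln m\le m^{-\sum_ih(V_i)+o(1)}\le m^{-h(U)+o(1)} .$$

There are boundedly many choices. Each $j\in T\setminus U$ contributes a further factor of at most $m^{-x_j+o(1)}$. ∎

**Lemma 17.** *The mutual information $I_T$ between the messages and the observation on $T$, given $\mathbf G$, satisfies $I_T/(K\ln m)\to\min_{U\subseteq T}F(U)$.*

*Proof.* For the upper bound, fix $U$ and a set $E$ attaining (10). On a component $Q$, a codeword takes one of $M_Q=\Theta(m^{|Q|-\sum_{a\in E\cap Q}\beta_a})$ values. The multiset of the $K$ restrictions to $Q$ takes at most $\binom{M_Q+K-1}{K}\le(3(M_Q+K)/K)^K$ values. These multisets determine $\mathbf s$ on $U$, whose entropy given $\mathbf G$ is therefore at most $(h(U)+o(1))K\ln m$. Each remaining section adds at most half of its received energy, namely $x_j\ln m\,\mathbb E\|\mathbf s(j)\|^2$.

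For the lower bound, independence and symmetry give $I_T\ge KI_1$, where $I_1$ is the information about the first user's message. Let $\mathcal A$ be the event that this user's codeword, restricted to $T$, is regular and listed. Lemma 15 and Markov's inequality give $\Pr(\mathcal A)\to1$.

If the codeword is instead drawn independently of the observation, given $\mathbf G$, then Lemma 16 bounds the probability of $\mathcal A$ by $m^{-\min F+o(1)}$. Data processing for relative entropy yields

$$I_1\ge\Pr(\mathcal A)\,(\min F-o(1))\ln m-\ln2.\qquad\blacksquare$$

*Proof of Proposition 5.* The I-MMSE identity [7] states that the derivative of mutual information with respect to SNR is half the MMSE. Hence the derivative of $I_T/(K\ln m)$ in $x_\ell$ is the MMSE of $\mathbf s(\ell)$ divided by $K$. This is nonincreasing in $x_\ell$, so $I_T$ is concave in $x_\ell$. When concave functions converge pointwise, their derivatives converge wherever the limit is differentiable.

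At level $x$, we have $F(U)=f_x(U)+x\pi(T)$. If $x<\theta_\ell(T)$, no minimizer contains $\ell$, so $\min F$ has derivative one in $x_\ell$. If $x>\theta_\ell(T)$, every minimizer contains $\ell$ by Lemma 4, and the derivative is zero. ∎

## Appendix B: Performance of the Fast Receiver

*Proof of Lemma 12.* We first show that every solution $\mathbf k$ of the checks in $\mathcal P(T)$ is regular. Since $T$ is closed under taking parents, a random codeword restricts to a uniform solution. Let $V$ be a possible agreement set between $\mathbf k$ and another solution. In a check with $\beta_a=1$, any two sections determine the third. Hence at most one check has exactly one section outside $V$.

Consider the forest formed by the sections of $T\setminus V$ and the checks of $\mathcal P(T)\setminus\mathcal P(V)$. A component that contains a check has at least two leaves, and at most one of them is a check. Some section is therefore a leaf attached to a check $a$. Whatever the other sections are, full rank implies that exactly $m2^{-p_a}$ values of this section satisfy $a$. Delete the section and the check. The degrees of the other checks do not change, so the step can be repeated.

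The fraction of solutions that agree with $\mathbf k$ on $V$ is thus

$$m^{-|V|}\prod_{a\in\mathcal P(V)}2^{p_a}\le m^{-\delta(V)},$$

which proves regularity.

Since $T$ is connected and all its checks have $\beta_a>2\alpha$, we have $F(T)=h(T)=\delta(T)-\alpha$. Lemma 11 gives $F(U)>F(T)$ for $U\ne T$. There are $O(m^{\delta(T)})$ solutions. By Lemma 16, the expected number of listed solutions with $U(\mathbf k)\ne T$ is $o(K)$. This bounds the squared error on entries with $\mathbf s(\ell,k)=0$.

An entry with $\mathbf s(\ell,k)=1$ is estimated exactly whenever its user has weight one throughout $T$. Such entries contribute $o(K)$. Entries with $\mathbf s(\ell,k)\ge2$ contribute $O(K^2/m)=o(K)$. ∎

*Proof of Lemma 13.* An untransmitted entry is now listed with probability $o(K/m)$. Hence each list has mean size $O(K)$, and the product of the sizes of two different lists has mean $O(K^2)$.

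The factor graph is connected. Start from an entry of $\mathcal L_1$, and visit the checks in an order in which each contains a section that is already assigned. At each check, look for listed triples that satisfy it and match the current assignment. Adopt the triple if it is unique, and abandon the attempt otherwise. Scanning one list and looking up the third section costs $O(K)$ look-ups on average per check and starting entry.

Fix a user. With probability $1-o(1)$, all of its blocks are listed. Its codeword is then recovered unless, at some check $a$, a different listed triple satisfies the check and shares an entry with the user's triple. There are three cases.

1. The rival is another user's triple. This requires a collision, which has probability $O(K/m)$.
2. The rival's entry in section $a$ was sent by some user, but its parent entries differ from that user's. When this entry is the shared one, take the sender to be the fixed user. On average there are $O(K^2)$ choices of sender and parent entries. They are independent of the matrices of check $a$, so each satisfies the check with probability $O(m^{-\beta_a})$, as in Lemma 15.
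3. The rival's entry in section $a$ was not sent. It then shares a parent entry, which leaves $O(K)$ parent pairs on average. Each pair admits $O(m^{1-\beta_a})$ values in section $a$, and each untransmitted value is listed with probability $o(K/m)$.

The total probability is $O(K/m+K^2m^{-\beta_a})$, which vanishes because $\beta_a>2\alpha$. The procedure returns at most $|\mathcal L_1|$ messages. Cutting the output to $K$ removes no more messages than there are untransmitted entries in $\mathcal L_1$, and their mean number is $o(K)$. ∎
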